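# $\ell_1$-norm quantile regression screening rules that withstand an optimal number of outliers

Claude

*Autonomous unpublished manuscript*

**Abstract.** $\ell_1$-norm quantile regression is used when responses may be outliers, but the safe screening rule of Shang and Kong certifies a feature for one response vector only. We give rules that certify a zero coefficient simultaneously for all ways of replacing $k$ responses by arbitrary numbers. The first rule is explicit and implies the rule of Shang and Kong at $k=0$. The second is optimal among all safe rules up to an additive change of $k$, on every data set. On sparse Gaussian designs, with no moment condition on the errors, we prove that the largest $k$ at which all null features can be discarded is
$$(1+o(1))\,\frac{\lambda-\sqrt{2\tau(1-\tau)n\log p}}{\sqrt{2\log(n/\lambda)}},$$
and that the second rule attains it. For small supports it needs one low-dimensional fit and $O(np)$ further operations. In the same regime the circumscribed sphere rule discards no null feature, even for $k=0$.

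**Index Terms:** $\ell_1$-norm quantile regression, safe screening, outliers, residual band, sharp threshold.

## 1 Introduction

High-dimensional data often contain gross errors in the response. A standard estimator for such data is the $\ell_1$-norm quantile regression
$$\min_{\beta\in\mathbb R^p}\ \sum_{i=1}^n\rho_\tau(y_i-x_i^T\beta)+\lambda\|\beta\|_1,\tag{1}$$
where $\rho_\tau(u)=\max\{\tau u,(\tau-1)u\}$, $0<\tau<1$ and $\lambda>0$. See Li and Zhu [2], and Belloni and Chernozhukov [3], whose theory takes $\lambda$ of order $\sqrt{n\log p}$. Solvers include those of Yi and Huang [4] and Gu et al. [5].

Safe screening rules shrink such problems by proving that some coefficients vanish. El Ghaoui et al. [6] introduced them. Ndiaye et al. [7] and Dantas et al. [8] developed duality gap rules, which need global or local strong concavity of the dual. The dual of (1) is linear. Shang and Kong [1, Theorem 3.3] obtained an $O(np)$ rule for it by enclosing the dual box in a sphere.

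Several papers certify conclusions for a whole family of data sets. Hanada et al. [9], [10] made safe screening uniform over changes of sample weights, with the feature rule in [9] requiring a smooth loss. Thakurta and Smith [11], and Gu and Cai [12], certified stability of the Lasso support. Moitra and Rohatgi [13], and Rubinstein and Hopkins [14], audited least squares under deletions. We know of no screening rule for (1) that covers arbitrary changes of responses. A uniform bound on the duality gap cannot supply one, because a single changed response makes the gap of any fixed primal-dual pair arbitrarily large.

In this paper we locate all contaminated solutions by using the samples with small residuals. We obtain an explicit rule (Theorem 3.1) and a refined rule (Theorem 3.2). Whenever the refined rule fails, slightly more than $k$ outliers really do activate a feature that it tried to discard.

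The table compares the rules in the Gaussian model of Section 4. There $s\le n^{1/12}$ features are retained, $\lambda_0=\sqrt{2\tau(1-\tau)n\log p}$, and $(1+\varepsilon)\lambda_0\le\lambda\le n^{7/8}$. The threshold $k_*=(\lambda-\lambda_0)/\sqrt{2\log(n/\lambda)}$ is at least of order $\sqrt n$.

| Rule | Null features discarded | Outliers covered | Operations |
|---|---|---|---|
| Shang and Kong [1] | none | $0$ | $O(np)$ |
| Theorem 3.1 | all | $c\lambda/((s+\log n)\log n)^{1/4}$ | $O(np+n^2s)$ |
| Theorem 3.2 | all | $(1-\varepsilon)k_*$ | $O(np)$ if $s=o(\log n/\log\log n)$ |
| Any safe rule | not all | $(1+\varepsilon)k_*$ | unlimited |

Our operation counts exclude one fit with $s$ features. For $k=0$, such a fit followed by a check of the optimality conditions is standard practice. The contribution here is that one fit settles all contaminated problems, up to the exact threshold.

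Section 2 collects definitions. Section 3 constructs the two rules, Section 4 determines their power, and Section 5 concludes.

## 2 Preliminaries

The matrix $X\in\mathbb R^{n\times p}$ has rows $x_i^T$ and columns $X_j$. We write $u_+=\max\{u,0\}$, and $\|a\|_{(k)}$ for the sum of the $k$ largest absolute entries of a vector $a$. With $Q=[\tau-1,\tau]^n$, the dual of (1) is
$$\max\{\langle\theta,y\rangle:\ \theta\in Q,\ \|X^T\theta\|_\infty\le\lambda\}.\tag{2}$$
Both problems have solutions. By linear programming duality, $\beta$ and $\theta$ solve them if and only if they form a Karush-Kuhn-Tucker (KKT) pair:
$$X^T\theta\in\lambda\partial\|\beta\|_1,\qquad \theta_i\in\partial\rho_\tau(y_i-x_i^T\beta)\quad(1\le i\le n).\tag{3}$$
Here $\partial\rho_\tau(u)$ is $\{\tau\}$, $[\tau-1,\tau]$ or $\{\tau-1\}$ according as $u>0$, $u=0$ or $u<0$.

**Definition 2.1.** A *$k$-contamination* is a vector $y'$ that differs from $y$ in at most $k$ entries. We denote by $A_k$ the set of features with a nonzero coefficient in some solution of (1) for some $k$-contamination.

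A rule is safe against $k$ outliers exactly when it retains $A_k$. Such a rule also covers the deletion of $k$ samples. Indeed, a KKT pair after deletion extends to a pair satisfying (3) on setting $\theta_i=0$ and $y_i'=x_i^T\beta$ for the deleted samples.

For a set $S$ of $s$ features, let $Z=X_S$, with rows $z_i^T$. The *restricted problem* is (1) with $Z$ in place of $X$.

**Definition 2.2.** A *$k$-pair* is a KKT pair $(\beta',\theta')$ of the restricted problem for some $k$-contamination.

The next lemma is the primal-dual witness argument of Wainwright [15].

**Lemma 2.1.** *If $|X_j^T\theta'|<\lambda$ for all $j\notin S$ and all $k$-pairs, then $A_k\subseteq S$.*

*Proof.* Fix $y'$ and a restricted KKT pair for it. After padding with zeros it satisfies (3), so $\theta'$ solves the full dual. Hence $\theta'$ satisfies (3) with every primal solution, and the strict inequalities force the coefficients outside $S$ to vanish. ∎

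## 3 $\ell_1$-norm quantile regression screening rules under contamination

In this section the data are arbitrary and $k\le n$ is a nonnegative integer.

### 3.1 The explicit rule

Given a reference vector $\beta\in\mathbb R^S$, put
$$r=y-Z\beta,\qquad \psi_i=\tau-\mathbf 1\{r_i<0\},\qquad \sigma_i=1-2\cdot\mathbf 1\{r_i<0\}.$$
Every $\theta\in Q$ has the form $\theta_i=\psi_i-\sigma_iw_i$ with $w_i\in[0,1]$. For $G\ge0$ define
$$\Theta(\beta,G)=\Big\{\theta\in Q:\ \sum_{i\notin K}|r_i|w_i\le G\ \text{ for some }K\text{ with }|K|\le k\Big\}.$$
We give two estimates of this form. The first needs no fit. Let $\psi^0$ denote the vector $\psi$ for $\beta=0$.

**Lemma 3.1.** *Suppose that $\alpha\in[0,1]$ satisfies $\alpha|X_j^T\psi^0|+\|X_j\|_{(k)}\le\lambda$ for all $j$. Then every solution of (2), for every $k$-contamination, lies in $\Theta(0,G_0)$, where $G_0=(1-\alpha)\sum_i\rho_\tau(y_i)$.*

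*Proof.* Let $\theta'$ be such a solution and $K$ the set of changed responses. The vector equal to $\theta'$ on $K$ and to $\alpha\psi^0$ elsewhere is feasible. When we compare its objective value with that of $\theta'$, the changed responses cancel, leaving $\sum_{i\notin K}y_i(\theta_i'-\alpha\psi_i^0)\ge0$. Therefore
$$\sum_{i\notin K}|y_i|w_i=\sum_{i\notin K}y_i(\psi_i^0-\theta_i')\le(1-\alpha)\sum_{i\notin K}\rho_\tau(y_i)\le G_0.\qquad∎$$

The second estimate uses the *residual band* $B=\{i:|r_i|\le\delta\}$. We assume $\delta>0$, $s\ge1$ and $m=|B|\ge1$. Let $\nu_2$ be the smallest eigenvalue of $\sum_{i\in B}z_iz_i^T$. Let $\nu_4$ be the largest eigenvalue of $\sum_{i\in B}b_ib_i^T$, where $b_i=\operatorname{vec}(z_iz_i^T-I_s)$. Define
$$\gamma=\frac12\Big(\frac{\nu_2^{3/2}}{\sqrt m+\sqrt{\nu_4}}-\Big\|\sum_{i\in B}\sigma_iz_i\Big\|_2\Big),\qquad \eta=\operatorname{dist}\big(Z^T\psi,\ \lambda\partial\|\beta\|_1\big),$$
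$$\kappa=\Big(k\max_i\|z_i\|_2^2+k(k-1)\max_{i\ne l}|z_i^Tz_l|\Big)^{1/2}.$$
The number $\kappa$ bounds the pull of $k$ outliers on the fit, and $\gamma$ measures the resistance of the band. Any upper bound may replace $\kappa$ below, for example $k\max_i\|z_i\|_2$.

**Lemma 3.2.** *If $\gamma>\kappa+\eta$, then every $k$-pair satisfies*
$$\|\beta'-\beta\|_2\le R:=\frac{m\delta}{\gamma-\kappa-\eta},\qquad \theta'\in\Theta(\beta,G_1),\quad G_1:=\frac{m\delta(\kappa+\eta)}{\gamma}.$$

*Proof.* Let $K$ be the set of changed responses. Put $h=\beta'-\beta$ and $u_i=\sigma_iz_i^Th$, and write $\theta_i'=\psi_i-\sigma_iw_i$. Let $\xi\in\lambda\partial\|\beta\|_1$ be nearest to $Z^T\psi$. Monotonicity of the subdifferential gives $(Z^T\theta'-\xi)^Th\ge0$, so
$$\sum_iw_iu_i=(\psi-\theta')^TZh\le\eta\|h\|_2 .$$

For $i\notin K$ the new residual is $\sigma_i(|r_i|-u_i)$. Thus $w_i=0$ if $u_i<|r_i|$, and $w_i=1$ if $u_i>|r_i|$. In all cases
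$$w_iu_i=w_i|r_i|+(u_i-|r_i|)_+ .$$
For $i\in K$ we have $w_iu_i\ge(u_i)_+-|u_i|\ge(u_i-|r_i|)_+-|u_i|$. Expanding $\|\sum_{i\in K}\pm z_i\|_2^2$ shows that $\sum_{i\in K}|u_i|\le\kappa\|h\|_2$. Hence
$$\sum_{i\notin K}w_i|r_i|+\sum_{i=1}^n(u_i-|r_i|)_+\le(\kappa+\eta)\|h\|_2.\tag{4}$$

Since $u_i^2=\|h\|_2^2+b_i^T\operatorname{vec}(hh^T)$, we have $(\sum_Bu_i^4)^{1/2}\le(\sqrt m+\sqrt{\nu_4})\|h\|_2^2$. For $h\neq0$, Hölder's inequality gives
$$\sum_B|u_i|\ge\frac{(\sum_Bu_i^2)^{3/2}}{(\sum_Bu_i^4)^{1/2}}\ge\frac{\nu_2^{3/2}}{\sqrt m+\sqrt{\nu_4}}\,\|h\|_2 .$$
As $u_+=(|u|+u)/2$, it follows that $\sum_B(u_i)_+\ge\gamma\|h\|_2$. This also holds for $h=0$. So (4) yields
$$0\le\sum_{i\notin K}w_i|r_i|\le(\kappa+\eta)\|h\|_2-(\gamma\|h\|_2-m\delta)_+ .$$
The right side is negative when $\|h\|_2>R$, and its maximum is $G_1$. ∎

**Remark 3.1.** Portnoy and Koenker [16] used a band around a preliminary fit to accelerate quantile regression. Bounding fourth moments by an eigenvalue is a known device, as in Barak et al. [17]. Gram matrix bounds on sums of $k$ rows appear in [14].

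We next maximize over the region. For a feature $j$, put $c_i^\pm=(\mp\sigma_iX_{ij})_+$ and
$$P_j^\pm(\beta,G)=\pm X_j^T\psi+\|c^\pm\|_{(k)}+\min_{\mu\ge0}\Big\{\mu G+\sum_i(c_i^\pm-\mu|r_i|)_+\Big\}.\tag{5}$$

**Lemma 3.3.** *We have $\max_{\theta\in\Theta(\beta,G)}\pm X_j^T\theta\le P_j^\pm(\beta,G)$, with equality if $k=0$. The value (5) is computable in $O(n)$ operations.*

*Proof.* We have $\pm X_j^T\theta\le\pm X_j^T\psi+\sum_ic_i^\pm w_i$. The terms in $K$ contribute at most $\|c^\pm\|_{(k)}$. The others contribute at most
$$\max\Big\{\sum_ic_i^\pm w_i:\ w\in[0,1]^n,\ \sum_i|r_i|w_i\le G\Big\},$$
which by duality is the minimum in (5). If $k=0$, a maximizer with $w_i=0$ wherever $c_i^\pm=0$ attains the bound. This fractional knapsack problem and $\|c^\pm\|_{(k)}$ are both evaluated by linear-time selection. ∎

Combining Lemmas 3.1–3.3 with (3) and Lemma 2.1 gives the first rule.

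**Theorem 3.1.**

*(i) Let $\alpha$ be as in Lemma 3.1. If $\max\{P_j^+(0,G_0),P_j^-(0,G_0)\}<\lambda$, then $j\notin A_k$.*

*(ii) If $\gamma>\kappa+\eta$ and $\max\{P_j^+(\beta,G_1),P_j^-(\beta,G_1)\}<\lambda$ for all $j\notin S$, then $A_k\subseteq S$.*

Part (i) costs $O(np)$ operations. Part (ii) costs $O(np+n^2s+ms^4)$ operations and two eigenvalue computations of order at most $s^2$.

**Remark 3.2.** Take $k=0$ and $\alpha=\lambda/\lambda_{\max}\le1$, with $\lambda_{\max}\ge\|X^T\psi^0\|_\infty$ as defined in [1]. Then
$$\Theta(0,G_0)=\Big\{\theta\in Q:\ \alpha\sum_i\rho_\tau(y_i)\le\langle\theta,y\rangle\le\sum_i\rho_\tau(y_i)\Big\}.$$
Shang and Kong replace $Q$ here by its circumscribed ball and test whether the maximum of $|X_j^T\theta|$ is below $\lambda$. Thus part (i) implies their theorem. We always read their rule as this maximization, which requires reversing the sign of the centering term in their printed $P_j^-$. The case $k=0$ of part (i) is essentially the method of [6].

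### 3.2 The refined rule

The bound (5) ignores cancellation among residuals that change sign. We recover it by treating approximate sign patterns separately. Solving one linear program per cell of an arrangement follows the approach of [13] to least squares.

**Definition 3.1.** A *cover* is a finite family $\mathcal C$ of pairs $(g,T)$, with $g\in\mathbb R^S$ and $T\subseteq\{1,\dots,n\}$, that has two properties.

- Each member satisfies $y_i\ne z_i^Tg$ for $i\notin T$.
- For each $k$-pair $(\beta',\theta')$, some member satisfies $\operatorname{sign}(g)=\operatorname{sign}(\beta')$ and $\operatorname{sign}(y_i-z_i^Tg)=\operatorname{sign}(y_i-z_i^T\beta')$ for all $i\notin T$.

Its *width* is $t=\max|T|$.

**Lemma 3.4.**

*(i) Choose one $g$ for each sign pattern of $(g,y-Zg)$, and let $T=\{i:y_i=z_i^Tg\}$. This is a cover. If every $s+1$ rows of $[Z,y]$ are linearly independent, its width is at most $s$.*

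*(ii) Suppose $\gamma>\kappa+\eta$. Let $q\ge1$ be an integer and $\zeta=R/q$. The points $g\in\zeta\mathbb Z^s$ with $\|g-\beta\|_\infty\le R+\zeta$, together with $T=\{i:|y_i-z_i^Tg|\le\zeta\|z_i\|_1\}$, form a cover with at most $(2q+3)^s$ members.*

*Proof.* In (i) the cover property is immediate. The rows of $[Z,y]$ indexed by $T$ annihilate $(g,-1)$, which bounds the width.

In (ii), round each coordinate of $\beta'$ away from zero to a multiple of $\zeta$, leaving zeros unchanged. This preserves the signs of the coefficients and moves residual $i$ by at most $\zeta\|z_i\|_1$. By Lemma 3.2, the rounded point belongs to the family. ∎

Put $\psi_i^g=\tau-\mathbf 1\{y_i<z_i^Tg\}$ and
$$\Theta_{g,T}=\Big\{\theta\in Q:\ Z^T\theta\in\lambda\partial\|g\|_1,\ \sum_{i\notin T}|\theta_i-\psi_i^g|\le k\Big\}.$$
The last constraint is linear on $Q$, because $\psi^g$ is a vertex of $Q$. Let $U_j$ be the maximum of $|X_j^T\theta|$ over the union of these polytopes.

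**Theorem 3.2.** *Let $\mathcal C$ be a cover of width $t$.*

*(i) If $U_j<\lambda$ for all $j\notin S$, then $A_k\subseteq S$.*

*(ii) Otherwise $A_{k+s+t}\not\subseteq S$, so no rule that is safe against $k+s+t$ outliers can discard all features outside $S$.*

*Proof.* (i) For a $k$-pair, take the member $(g,T)$ given by Definition 3.1. Outside $T$, the vector $\theta'$ differs from $\psi^g$ only at changed responses. Hence $\theta'\in\Theta_{g,T}$, and Lemma 2.1 applies.

(ii) There are $j\notin S$ and a vertex $\bar\theta$ of some $\Theta_{g,T}$ with $|X_j^T\bar\theta|\ge\lambda$. Apart from the box, this polytope constrains only $s+1$ linear forms. So at most $s+1$ coordinates of $\bar\theta$ lie strictly between $\tau-1$ and $\tau$. Outside $T$, at most $k$ coordinates have $|\bar\theta_i-\psi_i^g|=1$, and at most $k-1$ do if an interior coordinate occurs outside $T$. Therefore
$$K=T\cup\{i:\bar\theta_i\ne\psi_i^g\}$$
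has at most $k+s+t$ elements.

Let $\mathcal D=\{\theta\in Q:\|Z^T\theta\|_\infty\le\lambda\}$. The conditions $Z^T\theta\in\lambda\partial\|g\|_1$ and $\theta_i=\psi_i^g$ for $i\notin K$ define a face of $\mathcal D$ containing $\bar\theta$. This face contains a vertex $\hat\theta$ of $\mathcal D$ with $|X_j^T\hat\theta|\ge\lambda$.

We now construct a contamination whose only restricted dual solution is $\hat\theta$. For each $l\in S$ with $g_l=0$ and $|X_l^T\hat\theta|=\lambda$, replace $g_l$ by a small number with the sign of $X_l^T\hat\theta$. Call the result $\hat\beta$. The changes can be made so small that the residuals outside $K$ keep their nonzero signs. Let $y'=y$ outside $K$. On $K$, choose $y_i'$ so that $y_i'-z_i^T\hat\beta$ equals $1$, $-1$ or $0$ according as $\hat\theta_i$ is $\tau$, $\tau-1$ or interior. Put $\hat r=y'-Z\hat\beta$.

Then $(\hat\beta,\hat\theta)$ is a restricted KKT pair for $y'$. The constraints of $\mathcal D$ active at $\hat\theta$ correspond exactly to the nonzero entries of $\hat\beta$ and $\hat r$. Every restricted dual solution satisfies the KKT conditions with $\hat\beta$, so it makes all these constraints active. It therefore equals the vertex $\hat\theta$.

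*Case 1: $\hat\theta$ is infeasible for (2).* If a full solution for $y'$ were supported in $S$, every full dual solution would solve the restricted dual and equal $\hat\theta$. This is impossible. Thus every solution for $y'$ uses a feature outside $S$.

*Case 2: $\hat\theta$ is feasible for (2).* Then $X_j^T\hat\theta=\omega\lambda$ with $\omega=\pm1$. The active normals at a vertex span $\mathbb R^n$. Hence $\omega X_j=Zd+d'$ with $\operatorname{supp}d\subseteq\operatorname{supp}\hat\beta$ and $\operatorname{supp}d'\subseteq\operatorname{supp}\hat r$. For small $a>0$, take the coefficients $\hat\beta-ad$ on $S$, $a\omega$ at $j$, and zero elsewhere. The residual vector is $\hat r-ad'$, and all signs of $\hat\beta$ and $\hat r$ are preserved. This coefficient vector satisfies (3) with $\hat\theta$, so it is a solution for $y'$ that uses feature $j$. ∎

The theorem also gives a way to choose $S$.

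**Corollary 3.1.** *Suppose that for every $S$, any $|S|+1$ rows of $[X_S,y]$ are linearly independent. Start from $S=\emptyset$ and apply Theorem 3.2 with the cover of Lemma 3.4(i). After each failure, add to $S$ one feature supplied by the proof. The process stops with*
$$A_k\subseteq S\subseteq A_{k+2|S|}.$$

*Proof.* Each added feature lies in $A_{k+2s}$ for the current size $s$, and the sets $A_k$ increase with $k$. At termination part (i) applies. ∎

## 4 Performance on random designs

We assess the rules by asymptotic analysis and report no numerical experiments. Let $S$ be a deterministic set of $s$ features, and let
$$y_i=z_i^T\beta^0+e_i,\qquad z_i\sim N(0,I_s),\qquad \|\beta^0\|_2\le C_0,$$
with all $z_i$ and $e_i$ independent. The errors have a fixed Lipschitz density $f$ and distribution function $F$, with $F(0)=\tau$ and $f(0)>0$. Cauchy errors are allowed. We fix $\tau$ and $C_0$, and assume
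$$1\le s\le n^{1/12},\qquad \sqrt n\le\lambda\le n^{7/8},\qquad p\ge n.$$
The reference $\beta$ is a solution of the restricted problem, chosen as a function of $(Z,y)$. Remark 4.1 shows how to find $S$ from the data. Put
$$L=((s+\log n)\log n)^{1/4},\qquad H=\sqrt{2\log(n/\lambda)},\qquad \ell=\log^3n .$$
Then $\frac12\sqrt{\log n}\le H\le\sqrt{\log n}\le L$. "With high probability" means with probability tending to one as $n\to\infty$. The letter $C$ denotes constants.

### 4.1 Arbitrary features outside $S$

We use the relative Vapnik–Chervonenkis inequality [18, Theorem 5.1] in the following form. Suppose a class of sets cuts out at most $M$ subsets of any $2n$ points, and put $d=\log(nM)$. With probability at least $1-1/n$, every set $E$ in the class contains $nP(E)+O(\sqrt{nP(E)d}+d)$ of $n$ independent samples from $P$. The implied constant is absolute.

**Lemma 4.1.** *With high probability, for all monomials $\phi$ of degree at most four, all $v\in\mathbb R^s$ and all intervals $I$, the sum $\sum_i\phi(z_i)\mathbf 1\{e_i-z_i^Tv\in I\}$ differs from its mean by at most*
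$$C\ell\big(\sqrt{sn\min\{|I|,1\}}+s\big).$$
*In particular,*
$$\#\{i:e_i-z_i^Tv\in I\}\le C(n|I|+s\ell^2).\tag{6}$$

*Proof.* Apply the inequality to the sets $\{\pm\phi(z)>u,\ e-z^Tv\in I\}$. Each is the intersection of two half-spaces with a level set of one of at most $(s+1)^4$ monomials, so $d\le Cs\log n$. Each has probability at most $C\min\{|I|,1\}$, since $f$ is bounded.

Integrate over $0<u\le(10\log n)^2$. With high probability all entries of $Z$ are at most $\sqrt{10\log n}$ in absolute value, so larger $u$ do not affect the sum. By Cauchy–Schwarz, they contribute $o(1)$ to its mean. ∎

**Lemma 4.2.** *Let $\delta\to0$ be deterministic, with $n\delta/\lambda$ bounded away from zero. With high probability:*

*(i) $\eta=o(\lambda)$, and $\kappa\le CkL+o(\lambda)$ for all $k\le\lambda$;*

*(ii) $\|\beta-\beta^0\|_2=o(1)$ and $\|\psi\|_2^2=(1+o(1))\tau(1-\tau)n$;*

*(iii) $m\le Cn\delta$ and $\gamma\ge c_1n\delta$, where $C,c_1>0$ depend only on $f$.*

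*Proof.* (i) Gaussian tail bounds give $\max_i\|z_i\|_2^2\le C(s+\log n)$. Conditioning on $z_i$ then gives $\max_{i\ne l}|z_i^Tz_l|\le CL^2$. These bound $\kappa$. Almost surely at most $s$ residuals vanish, and a restricted dual solution equals $\psi$ elsewhere. Thus $\eta\le s\max_i\|z_i\|_2=o(\lambda)$.

(ii) Put $v=\beta-\beta^0$. Below, means are computed for fixed $v$, as the uniformity in Lemma 4.1 permits. That lemma shows that $Z^T\psi/n$ is within $o(1)$ of $-\mathbb E[zF(z^Tv)]$ in Euclidean norm. The norm of this vector is $\Phi(\|v\|_2)$, where
$$\Phi(u)=\mathbb E\big[N_+\{F(uN)-F(-uN)\}\big],\qquad N\sim N(0,1).$$
The function $\Phi$ is nondecreasing and positive for $u>0$. Since $\|Z^T\psi\|_2\le\sqrt s\lambda+\eta=o(n)$, we get $\|v\|_2=o(1)$. By Lemma 4.1 the proportion of negative residuals is then $\tau+o(1)$, which gives $\|\psi\|_2^2$.

(iii) Given $z$, a sample lies in the band with probability
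$$2\delta\big(f(0)+O(|z^Tv|+\delta)\big),$$
and this probability is also at most $C\delta$. The conditional probabilities of the two halves of the band differ by $O(\delta^2)$. Also $\mathbb E\,b_ib_i^T\preceq2I$. These facts give the following bounds on the means.

- The mean of $m$ is at most $Cn\delta$.
- The mean of $\sum_Bz_iz_i^T$ is within $o(n\delta)$ of $2f(0)n\delta I_s$ in operator norm.
- The mean of $\sum_Bb_ib_i^T$ has norm at most $Cn\delta$.
- The mean of $\sum_B\sigma_iz_i$ has norm $O(n\delta^2)$.

By Lemma 4.1, each of these quantities deviates from its mean in norm by at most $Cs^2\ell(\sqrt{sn\delta}+s)$. This is $o(n\delta)$, because $s^5\ell^2=o(\sqrt n)$. Substitution in the definition of $\gamma$ completes the proof. ∎

From now on, the *grid cover* is that of Lemma 3.4(ii), built for $k=\lfloor\lambda\rfloor$ with
$$\delta=\lambda L\log n/n,\qquad q=\lceil s^2\log^4n\rceil .$$
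It is also a cover for every smaller $k$.

**Theorem 4.1.** *With high probability the grid cover is defined, has $\exp(O(s\log(s\log n)))$ members, and satisfies $s+t\le\lambda/\log n$. On this event, for every choice of the columns outside $S$ and every $k\le\lambda$, the refined rule proves either*
$$A_k\subseteq S\qquad\text{or}\qquad A_{k+\lambda/\log n}\not\subseteq S.$$
*For fixed $s$ it uses $np(\log n)^{O(1)}$ operations.*

*Proof.* Lemma 4.2 gives $\gamma>2(\kappa+\eta)$ and $R\le C\delta$. Since $\max_i\|z_i\|_1\le Cs\sqrt{\log n}$ and $L\le Cs^{1/4}\sqrt{\log n}$,
$$nR\max_i\|z_i\|_1\le C\lambda s^{5/4}\log^2n.\tag{7}$$
By (6), $t\le C\lambda s^{5/4}\log^2n/q+Cs\ell^2=o(\lambda/\log n)$. Now apply Theorem 3.2.

For the cost, a linear program with $n$ bounded variables and a fixed number of further constraints is solvable in $O(n)$ operations [19]. We solve two for each feature and each member of the cover. ∎

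### 4.2 Gaussian features outside $S$

**Theorem 4.2.** *Suppose also that the columns outside $S$ are independent $N(0,I_n)$ vectors, independent of $(Z,y)$. Fix $\varepsilon\in(0,1)$, put*
$$\lambda_0=\sqrt{2\tau(1-\tau)n\log p},\qquad k_*=(\lambda-\lambda_0)/H,$$
*and assume $\lambda\ge(1+\varepsilon)\lambda_0$. With high probability the following hold.*

*(i) The circumscribed sphere rule, which is stated for $\lambda\le\lambda_{\max}$, discards no feature outside $S$.*

*(ii) Theorem 3.1(ii), with $\delta=c'\lambda/n$, discards all features outside $S$ for every $k\le c\lambda/L$. Here $c,c'>0$ depend only on $f$ and $\varepsilon$.*

*(iii) Theorem 3.2, with the grid cover, discards all features outside $S$ for every $k\le(1-\varepsilon)k_*$. If $s=o(\log n/\log\log n)$, this is verified in $O(np)$ operations.*

*(iv) If $k\ge(1+\varepsilon)k_*$, then $A_k\not\subseteq S$. If $k\ge(1+\varepsilon)\lambda/H$, then $A_k$ contains every feature outside $S$.*

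*Proof.* Condition on $(Z,y)$ in the events above. The assumptions give
$$\lambda-\lambda_0\ge\varepsilon\lambda/2,\qquad \log p\le C\lambda^2/n\le C\lambda n^{-1/8}.$$
We first record three estimates that hold with high probability. By Lemma 4.2(ii) and the asymptotics of a maximum of independent Gaussians,
$$\max_{j\notin S}|X_j^T\psi|=(1+o(1))\lambda_0.\tag{8}$$

Next, $\|X_j\|_{(u)}$ is the maximum of at most $(2en/u)^u$ variables with law $N(0,u)$. For a given integer $u\in[\lambda/(2\log n),\lambda]$, a union bound yields
$$\max_{j\notin S}\|X_j\|_{(u)}\le\sqrt{2u\{u\log(2en/u)+2\log p\}}=(1+o(1))uH.\tag{9}$$

Finally, let $W=\{i:|r_i|\le2R\|z_i\|_1\}$, with $R$ taken from the grid cover. By (6) and (7), $|W|\le\lambda n^{1/9}\le n^{0.99}$ for large $n$. Each $\psi^g-\psi$ is supported in $W$ and has entries in $[-1,1]$. Hence
$$\max_{j\notin S,\ (g,T)\in\mathcal C}|X_j^T(\psi^g-\psi)|\le C\sqrt{|W|\log(p|\mathcal C|)}=o(\lambda).\tag{10}$$

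(i) The region of [1] contains the section of the circumscribed ball by the hyperplane $\langle\theta,y\rangle=\sum_i\rho_\tau(y_i)$. The radius $\varrho$ of this section satisfies
$$4\varrho^2=n-\|y\|_1^2/\|y\|_2^2=\min_a\sum_i(1-a|y_i|)^2 .$$
For a small constant $u_0>0$, the density of $y_i$ is bounded below on $[-3u_0,3u_0]$ by a positive constant. So, with high probability, each of $[0,u_0]$ and $[2u_0,3u_0]$ contains a fixed positive proportion of the $|y_i|$. For every $a$, one of these two groups has $|1-a|y_i||\ge1/3$. Thus $\varrho$ is at least of order $\sqrt n$.

By a chi-square tail bound, the component of every $X_j$, $j\notin S$, orthogonal to $y$ has norm at least $\sqrt n/2$. The maximum of $|X_j^T\theta|$ over the section is therefore at least of order $n$, and exceeds $\lambda$.

(ii) If $c$ is small relative to $c'$, Lemma 4.2 gives $\gamma>\kappa+\eta$ and $G_1\le m\delta\le Cn\delta^2$. With $\mu=1/\delta$, the last term of (5) is at most $Cn\delta+V_j$, where
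$$V_j=\sum_i(|X_{ij}|-|r_i|/\delta)_+ .$$
We have $\mathbb E\exp((|N|-u)_+)\le1+Ce^{-u}$. Applying (6) to consecutive intervals of length $\delta$ gives
$$\mathbb E\,e^{V_j}\le\exp\Big(C\sum_ie^{-|r_i|/\delta}\Big)\le e^{Cn\delta}.$$
Hence $\max_{j\notin S}V_j\le Cn\delta+2\log p$ with high probability. Since $k\le c\lambda/H$, (8) and (9) now give
$$P_j^\pm(\beta,G_1)\le\lambda_0+(c+Cc')\lambda+o(\lambda).$$
This is below $\lambda$ if first $c'$ and then $c$ are chosen small enough.

(iii) For $\theta\in\Theta_{g,T}$ we have $\|\theta-\psi^g\|_\infty\le1$ and $\|\theta-\psi^g\|_1\le k+t$. Therefore
$$U_j\le\max_{(g,T)\in\mathcal C}|X_j^T\psi^g|+\|X_j\|_{(k+t)}.\tag{11}$$
By (8)–(10), the right side is at most $\lambda_0+(1-\varepsilon)(\lambda-\lambda_0)+o(\lambda)<\lambda$.

It thus suffices to evaluate (11). The vector $X^T\psi$ and the norms cost $O(np)$. Each grid point costs a further $O(ns+p|W|)$. If $s=o(\log n/\log\log n)$, there are $n^{o(1)}$ grid points, so their total cost is $o(np)$. In this range we replace $\kappa$ by $k\max_i\|z_i\|_2$, which still obeys Lemma 4.2(i) and costs only $O(ns)$.

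(iv) For $j\notin S$, let $\omega_j=\operatorname{sign}(X_j^T\psi)$ and
$$k_j=\big\lceil(\lambda-|X_j^T\psi|+\varepsilon^2\lambda/4)/H\big\rceil .$$
By (8), $\min_jk_j\le(1+\varepsilon)k_*$ and $\max_jk_j\le(1+\varepsilon)\lambda/H$. It suffices to prove that $j\in A_{k_j}$ for every $j\notin S$.

Define $H'$ by $P(N\ge H')=\lambda/n$, so that $H'=(1-o(1))H$. For each $j\notin S$ and each sign, the number of $i\notin W$ with $\pm\sigma_iX_{ij}\ge H'$ is binomial with mean $(1-o(1))\lambda$. By the Chernoff bound and $\log p=o(\lambda)$, all these numbers exceed $\lambda/2$ with high probability. We can therefore choose a set $K_j$ of $k_j$ indices outside $W$ on which $-\omega_j\sigma_iX_{ij}\ge H'$. The choice uses only $(Z,y,X_j)$. Define $y^{(j)}$ by changing the responses in $K_j$ to
$$y_i^{(j)}=z_i^T\beta-\sigma_i(1+R\|z_i\|_1).$$

Let $(\beta',\theta')$ be any restricted KKT pair for $y^{(j)}$, and let $(g,T)$ be its member of the cover. Lemma 3.2 gives $\|\beta'-\beta\|_2\le R$. Hence $\theta_i'=\psi_i-\sigma_i=\psi_i^g-\sigma_i$ on $K_j$. Outside $K_j\cup T$ we have $\theta'=\psi^g$. By (9), $\|X_j\|_{(t)}=o(\lambda)$. Together with (10), this gives
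$$\omega_jX_j^T\theta'\ge|X_j^T\psi|+k_jH'-o(\lambda)>\lambda .$$
Thus every restricted dual solution is infeasible for (2). As in Case 1 of Theorem 3.2, no full solution for $y^{(j)}$ is supported in $S$.

Now select one restricted dual solution $\theta^{(j)}$ as a function of $(Z,y^{(j)})$. It is independent of $X_l$ for $l\notin S\cup\{j\}$, and it equals $\psi$ outside $W\cup K_j$. A union bound over the pairs $(j,l)$ gives
$$|X_l^T\theta^{(j)}|\le(1+o(1))\lambda_0+C\sqrt{(|W|+\lambda)\log p}<\lambda .$$
By the argument of Lemma 2.1, every solution of the problem for $y^{(j)}$ with column $j$ removed is supported in $S$. A full solution with $j$th coefficient zero would solve that problem, and so would be supported in $S$. We have just excluded this. Hence $j\in A_{k_j}$. ∎

**Remark 4.1.** Suppose $\min_{j\in S}|\beta_j^0|\ge C\sqrt{\log p/n}$ for a large enough constant $C$. Then one pass of marginal screening, in the spirit of Fan and Lv [20], finds $S$. With high probability,
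$$S=\{j:|X_j^T\psi^0|>3\sqrt{n\log p}\}.$$
For $j\notin S$ the statistic is conditionally centered Gaussian with variance at most $n$. For $j\in S$ it is a sum of independent sub-Gaussian variables. By Gaussian integration by parts, each has mean $\beta_j^0\,\mathbb Ef(-z^T\beta^0)$, and the last expectation is bounded below. A union bound proves the claim. The safety of the rules never depends on this guess being correct.

## 5 Conclusion

We have strengthened the safe screening theorem for the $\ell_1$-norm quantile regression so that its conclusion survives arbitrary changes of $k$ responses. On every data set, the refined rule is optimal up to the additive term $s+t$. In the Gaussian model it attains the exact threshold $k_*$, and the explicit rule attains the optimal order when $s=O(\log n)$.

The size of the grid cover is exponential in $s$, while for larger supports our guarantee for the explicit rule loses a factor of order $(s/\log n)^{1/4}$. We leave open whether the threshold $k_*$ can be reached in polynomial time for such supports.

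## References

[1] P. Shang and L. Kong, "$\ell_1$-norm quantile regression screening rule via the dual circumscribed sphere," arXiv:2012.09395.

[2] Y. Li and J. Zhu, "$L_1$-norm quantile regression," *J. Comput. Graph. Statist.*, 17, 2008.

[3] A. Belloni and V. Chernozhukov, "$\ell_1$-penalized quantile regression in high-dimensional sparse models," *Ann. Statist.*, 39, 2011.

[4] C. Yi and J. Huang, "Semismooth Newton coordinate descent algorithm for elastic-net penalized Huber loss regression and quantile regression," *J. Comput. Graph. Statist.*, 26, 2017.

[5] Y. Gu, J. Fan, L. Kong, S. Ma and H. Zou, "ADMM for high-dimensional sparse penalized quantile regression," *Technometrics*, 60, 2018.

[6] L. El Ghaoui, V. Viallon and T. Rabbani, "Safe feature elimination for the LASSO and sparse supervised learning problems," arXiv:1009.4219.

[7] E. Ndiaye, O. Fercoq, A. Gramfort and J. Salmon, "Gap Safe screening rules for sparsity enforcing penalties," arXiv:1611.05780.

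[8] C. F. Dantas, E. Soubies and C. Févotte, "Expanding boundaries of Gap Safe screening," arXiv:2102.10846.

[9] H. Hanada et al., "Distributionally robust safe screening," arXiv:2404.16328.

[10] H. Hanada, S. Akahane, N. Hashimoto, S. Takeno and I. Takeuchi, "Safe distributionally robust feature selection under covariate shift," arXiv:2603.16062.

[11] A. Thakurta and A. Smith, "Differentially private feature selection via stability arguments, and the robustness of the Lasso," *COLT*, 2013.

[12] J. Gu and T. T. Cai, "Learning sparse support under differential privacy: adaptive algorithms and minimax limits," arXiv:2610.05867.

[13] A. Moitra and D. Rohatgi, "Provably auditing ordinary least squares in low dimensions," arXiv:2205.14284.

[14] I. Rubinstein and S. B. Hopkins, "Robustness auditing for linear regression: to singularity and beyond," arXiv:2410.07916.

[15] M. J. Wainwright, "Sharp thresholds for high-dimensional and noisy sparsity recovery using $\ell_1$-constrained quadratic programming (Lasso)," *IEEE Trans. Inform. Theory*, 55, 2009.

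[16] S. Portnoy and R. Koenker, "The Gaussian hare and the Laplacian tortoise," *Statist. Sci.*, 12, 1997.

[17] B. Barak, F. Brandão, A. Harrow, J. Kelner, D. Steurer and Y. Zhou, "Hypercontractivity, sum-of-squares proofs, and their applications," *STOC*, 2012.

[18] S. Boucheron, O. Bousquet and G. Lugosi, "Theory of classification: a survey of some recent advances," *ESAIM Probab. Stat.*, 9, 2005.

[19] E. Zemel, "An $O(n)$ algorithm for the linear multiple choice knapsack problem and related problems," *Inform. Process. Lett.*, 18, 1984.

[20] J. Fan and J. Lv, "Sure independence screening for ultrahigh dimensional feature space," *J. Roy. Statist. Soc. Ser. B*, 70, 2008.
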